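# A SHORT CONVERGENCE PROOF FOR THE ACCELERATED STOCHASTIC PEACEMAN–RACHFORD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Bian, Chang and Du proved an expected ergodic rate for their accelerated stochastic Peaceman–Rachford splitting method (AS-PRSM) with an indefinite proximal term. The objective error and the constraint violation are $\mathcal O(1/T)$, or $\mathcal O(T^{-1}\log T)$ when the inner loops grow only linearly in length. The setting is a convex two-block problem with a saddle point, one smooth block, unbiased gradient estimates of bounded variance, and their parameter rules. We give a short, self-contained proof that covers their whole parameter range. The indefinite term is controlled by one application of the nonexpansiveness of the proximity operator. A shifted multiplier both diagonalizes the energy and sums the constraint residuals. The same argument bounds the constraint violation in mean square.

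**Key words.** convex optimization, stochastic Peaceman–Rachford method, indefinite proximal term, nonexpansive mapping, ergodic rate

**AMS subject classifications.** 65K10, 90C15, 90C25

## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal X,\;y\in\mathcal Y}\ F(x,y):=f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b. \tag{1.1}$$

Here $\mathcal X$ and $\mathcal Y$ are closed convex subsets of Euclidean spaces, $A,B$ are nonzero matrices, and $b\in\mathbb R^n$. The function $f=\frac1N\sum_{j=1}^Nf_j$ is an average of smooth convex losses, and $g$ is closed, proper and convex on $\mathcal Y$. The Lagrangian is

$$\mathcal L(x,y,\lambda)=F(x,y)-\langle\lambda,Ax+By-b\rangle .$$

The alternating direction method of multipliers (ADMM) and its relaxed form [7] update $x$, $y$ and $\lambda$ in turn, using a penalty parameter $\beta>0$. A proximal term with matrix $\mathcal P=\tau\sigma I-\beta B^{\mathsf T}B$, where $\sigma\ge\beta\|B^{\mathsf T}B\|$, turns the $y$-subproblem into a proximity operator. Taking $\tau<1$ lengthens the step, but $\mathcal P$ may then be indefinite.

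He, Ma and Yuan [9] found the threshold $\tau=3/4$ for ADMM. Gao and Ma [8] treated the symmetric method, and Jiang, Wu and Cai [10] reached $(2+\rho)/4$ for a relaxation factor $\rho\in(0,2)$. Corresponding enlarged steps for deterministic primal–dual methods are analyzed in [3, 5, 13]. For semidefinite programs, where the dual update is affine, a short change-of-metric argument appears in [11, Proposition 4.2].

Bai, Bian, Chang and Du [1] combined the range $\tau\ge(2+\rho)/4$ with the stochastic inner solver of Bai, Hager and Zhang [2]. Their main result is a gap estimate and the resulting rate [1, Theorems 3.4 and 3.5]. Their proof, the only one known to us, writes the iteration in terms of four block matrices. It then bounds the cross term

$$\langle B(y^k-y^{k+1}),\,Ax^{k+1}+By^{k+1}-b\rangle$$

in two different ways, adds the two bounds, and tunes two auxiliary parameters. Both the analysis of the inner solver and the passage from the gap to the rate are taken from [2].

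We prove both theorems from two short lemmas, with three simplifications.

- The cross term is never estimated. Nonexpansiveness shows directly that $\|B(y^{k+1}-y^k)\|^2\le4\|Ax^{k+1}+By^k-b\|^2$ up to a telescoping term, and this absorbs the negative part of $\mathcal P$.
- The shifted multiplier $\lambda+(1-\rho)\beta By$ replaces the block matrices. Its increments are multiples of the constraint residuals, so it also gives the feasibility rate.
- The inner loop is analyzed with the same convex function that the outer loop needs, so no conversion between two estimates is required.

Several ingredients are inherited. Putting the last increment of $y$ into the energy is the device of [1, 9, 10]. Those papers use monotonicity of the subdifferential at consecutive iterates, and nonexpansiveness is a consequence of that monotonicity. Lemma 2.1 is essentially [2, Lemma 3.2], and its proof is a shortened form of the accelerated stochastic approximation argument in [2, 12]. Obtaining ergodic feasibility from a telescoping dual sequence is standard for deterministic ADMM; see [6].

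Section 2 states the method and treats its inner loop, Section 3 proves the two theorems, and Section 4 concludes. For a symmetric matrix $Q$ we write $\|v\|_Q^2=\langle v,Qv\rangle$, so that

$$2\langle Q(v_0-v_1),v_1-v\rangle=\|v_0-v\|_Q^2-\|v_1-v\|_Q^2-\|v_1-v_0\|_Q^2. \tag{1.2}$$

For $\chi>0$ let $\operatorname{prox}(v)=\arg\min_{y\in\mathcal Y}\{g(y)+\frac\chi2\|y-v\|^2\}$. We use two textbook facts [4, Chapter 12]: this map is 1-Lipschitz, and $y^+=\operatorname{prox}(v)$ satisfies

$$g(y^+)-g(y)\le\chi\langle v-y^+,y^+-y\rangle\qquad\text{for all }y\in\mathcal Y. \tag{1.3}$$

## 2. Algorithm and Preliminaries

The method of [1] is as follows.

---

**Algorithm 2.1 (AS-PRSM).** Choose $\beta>0$, $\mathcal H\succ0$, and $\alpha,s,\sigma,\tau$ with

$$\rho:=\alpha+s\in(0,2),\qquad\sigma\ge\beta\|B^{\mathsf T}B\|,\qquad\tfrac{2+\rho}4\le\tau\le1 .$$

Put $\chi=\tau\sigma$ and $\mathcal P=\chi I-\beta B^{\mathsf T}B$. Start from $(x^0,y^0,\lambda^0)\in\mathcal X\times\mathcal Y\times\mathbb R^n$ and $\breve x^0=x^0$. For $k=0,1,\dots$, choose an integer $m_k\ge1$, a number $\eta_k>0$, and a symmetric matrix $\mathcal M_k$ with $\mathcal D_k:=\mathcal M_k-\beta A^{\mathsf T}A\succeq0$.

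*Inner loop.* Set $h^k=-A^{\mathsf T}[\lambda^k-\beta(Ax^k+By^k-b)]$ and $(x_1,\breve x_1)=(x^k,\breve x^k)$. For $t=1,\dots,m_k$, draw a uniform index $\xi_t\in\{1,\dots,N\}$ and a mean-zero vector $e_t$. With $\beta_t=2/(t+1)$, compute

$$\begin{aligned}
\widehat x_t&=\beta_t\breve x_t+(1-\beta_t)x_t,\qquad d_t=\nabla f_{\xi_t}(\widehat x_t)+e_t,\\
\breve x_{t+1}&=\arg\min_{x\in\mathcal X}\Big\{\langle d_t+h^k,x\rangle+\tfrac1{t\eta_k}\|x-\breve x_t\|_{\mathcal H}^2+\tfrac12\|x-x^k\|_{\mathcal M_k}^2\Big\},\\
x_{t+1}&=\beta_t\breve x_{t+1}+(1-\beta_t)x_t .
\end{aligned}$$

*Outer step.* Set $(x^{k+1},\breve x^{k+1})=(x_{m_k+1},\breve x_{m_k+1})$ and compute

$$\begin{aligned}
r^k&=Ax^{k+1}+By^k-b,\qquad\lambda^{k+\frac12}=\lambda^k-\alpha\beta r^k,\\
y^{k+1}&=\arg\min_{y\in\mathcal Y}\Big\{g(y)-\langle\lambda^{k+\frac12},By\rangle+\tfrac\beta2\|sr^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|_{\mathcal P}^2\Big\},\\
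\lambda^{k+1}&=\lambda^{k+\frac12}-\beta\big[sr^k+B(y^{k+1}-y^k)\big].
\end{aligned}$$

---

The further restrictions in [1], namely $\alpha\in(-1,1)$, $s\in(0,2)$, $\sigma>\beta\|B^{\mathsf T}B\|$ and $\tau<1$, will not be needed. We record three consequences of the definitions, writing $\Delta^k=y^{k+1}-y^k$.

(i) Expanding the square in the $y$-subproblem gives

$$p^k:=\lambda^k-\rho\beta r^k,\qquad y^{k+1}=\operatorname{prox}\big(y^k+B^{\mathsf T}p^k/\chi\big),\qquad\lambda^{k+1}=p^k-\beta B\Delta^k. \tag{2.1}$$

(ii) Hence the shifted multiplier $z^k:=\lambda^k+(1-\rho)\beta By^k$ satisfies

$$z^k-z^{k+1}=\rho\beta R^k,\qquad\text{where}\quad R^k:=r^k+B\Delta^k=Ax^{k+1}+By^{k+1}-b. \tag{2.2}$$

(iii) Put $\theta=2\tau-1\in(0,\tau]$. Each of the inequalities

$$\rho\le2\theta,\qquad4(1-\tau)\le2-\rho \tag{2.3}$$

restates $\tau\ge(2+\rho)/4$. Since $\chi I\succeq\tau\beta B^{\mathsf T}B$ and $\tau+1-\rho\ge\frac34(2-\rho)>0$, we also have

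$$S:=\chi I-\theta\beta B^{\mathsf T}B\succeq0,\qquad K:=\chi I+(1-\rho)\beta B^{\mathsf T}B\succeq(\tau+1-\rho)\beta B^{\mathsf T}B\succeq0. \tag{2.4}$$

Let $\Omega=\mathcal X\times(\mathcal Y\cap\operatorname{dom}g)\times\mathbb R^n$, and let $\delta_t=\nabla f(\widehat x_t)-d_t$ be the gradient error. Fix the index $\kappa\ge1$ at which averaging begins.

**Assumption 2.1.** *The Lagrangian has a saddle point $w^*=(x^*,y^*,\lambda^*)$ on $\Omega$.*

**Assumption 2.2.** *For some $\nu>0$, $\|\nabla f(x)-\nabla f(x')\|_{\mathcal H^{-1}}\le\nu\|x-x'\|_{\mathcal H}$ for all $x,x'\in\mathcal X$.*

In [1] this bound is imposed on every $f_j$, which implies it for $f$. Integration along a segment shows that $f(x')$ exceeds the linearization of $f$ at $x$ by at most $\frac\nu2\|x'-x\|_{\mathcal H}^2$.

The next assumption spells out the probabilistic conventions implicit in [1].

**Assumption 2.3.** *The numbers $m_k,\eta_k$ are deterministic, $\mathcal M_k$ depends only on earlier iterations, and each $\delta_t$ has mean zero given the past. The vectors $x^\kappa,\breve x^\kappa,y^{\kappa-1},y^\kappa,\lambda^\kappa$ are square integrable, and $\mathcal M_\kappa$ is bounded.*

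The second sentence is automatic if the first $\kappa$ iterations are regarded as given, as they are on the right-hand side of [1, (3.17)].

With $\omega_k=4/(\eta_km_k(m_k+1))$ and a constant $c>0$, the conditions of [1, Theorem 3.4] at iteration $k$ read:

- **(A1)** $\eta_k\le1/(2\nu)$ and $\omega_{k+1}\le\omega_k$.
- **(A2)** $\mathcal D_k\succeq\mathcal D_{k+1}\succeq0$, and $\mathbb E\|\delta_t\|_{\mathcal H^{-1}}^2\le c^2$ for $1\le t\le m_k$.

At the last iteration of a finite run, the two monotonicity conditions can be met by repeating the last parameters. While (A2) holds from $\kappa$ onward, every update grows at most linearly in the previous iterates and $\delta_t$. The iterates therefore remain square integrable.

Fix a deterministic point $w=(x,y,\lambda)\in\Omega$, and set

$$\widetilde\lambda^k=\lambda^k-\beta r^k,\qquad U_k=\|x^k-x\|_{\mathcal D_k}^2+\omega_k\|\breve x^k-x\|_{\mathcal H}^2 .$$

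**Lemma 2.1.** *Suppose that Assumptions 2.2–2.3 hold, and that (A1)–(A2) hold at iterations $\kappa,\dots,k$. Then*

$$f(x^{k+1})-f(x)-\langle\widetilde\lambda^k,A(x^{k+1}-x)\rangle\le\tfrac12(U_k-U_{k+1})+\varepsilon_k, \tag{2.5}$$

*where $\varepsilon_k$ is an integrable random variable with $\mathbb E\,\varepsilon_k\le\frac12c^2\eta_km_k$.*

*Proof.* Since $\mathcal M_k\succeq0$, the functions

$$\psi(u)=\langle h^k+\mathcal M_k(u-x^k),u-x\rangle,\qquad\Psi(u)=f(u)-f(x)+\psi(u)$$

are convex on $\mathcal X$. Put $a_t=t(t+1)/2$ and $v_t=\breve x_{t+1}-\breve x_t$. Then

$$a_tx_{t+1}=a_{t-1}x_t+t\breve x_{t+1},\qquad x_{t+1}-\widehat x_t=\beta_tv_t,\qquad a_t\beta_t^2\le2 .$$

Let $\ell\le f$ be the linearization of $f$ at $\widehat x_t$. By Assumption 2.2,

$$\begin{aligned}
a_tf(x_{t+1})&\le a_{t-1}\ell(x_t)+t\,\ell(\breve x_{t+1})+\nu\|v_t\|_{\mathcal H}^2\\
&\le a_{t-1}f(x_t)+tf(x)+t\langle d_t+\delta_t,\breve x_{t+1}-x\rangle+\nu\|v_t\|_{\mathcal H}^2 .
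\end{aligned}$$

Convexity of $\psi$, followed by the optimality condition for $\breve x_{t+1}$ and (1.2), gives

$$\begin{aligned}
a_t\psi(x_{t+1})-a_{t-1}\psi(x_t)&\le t\psi(\breve x_{t+1})\\
&\le-t\langle d_t,\breve x_{t+1}-x\rangle+\tfrac1{\eta_k}\big(\|\breve x_t-x\|_{\mathcal H}^2-\|\breve x_{t+1}-x\|_{\mathcal H}^2-\|v_t\|_{\mathcal H}^2\big).
\end{aligned}$$

Add the two estimates. Using $\nu\le\frac1{2\eta_k}$ and $t\langle\delta_t,v_t\rangle-\frac1{2\eta_k}\|v_t\|_{\mathcal H}^2\le\frac{\eta_kt^2}2\|\delta_t\|_{\mathcal H^{-1}}^2$, sum over $t$ and divide by $a_{m_k}$. Since $a_0=0$, the result is

$$\Psi(x^{k+1})\le\tfrac{\omega_k}2\big(\|\breve x^k-x\|_{\mathcal H}^2-\|\breve x^{k+1}-x\|_{\mathcal H}^2\big)+\varepsilon_k,$$

where

$$\varepsilon_k:=\frac1{a_{m_k}}\sum_{t=1}^{m_k}\Big(t\langle\delta_t,\breve x_t-x\rangle+\tfrac{\eta_kt^2}2\|\delta_t\|_{\mathcal H^{-1}}^2\Big).$$

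Now $h^k+\mathcal M_k(x^{k+1}-x^k)=-A^{\mathsf T}\widetilde\lambda^k+\mathcal D_k(x^{k+1}-x^k)$. So (2.5) follows from (1.2) with $Q=\mathcal D_k$ and the monotonicity of $\mathcal D_k$ and $\omega_k$.

The inner products in $\varepsilon_k$ have mean zero, because $\breve x_t$ is determined before $\delta_t$ is drawn. The bound on $\mathbb E\,\varepsilon_k$ then follows from $\sum_{t\le m_k}t^2\le m_ka_{m_k}$. □

## 3. Convergence Analysis

The first lemma controls the indefinite term. It holds on every sample path, however $x^{k+1}$ was computed.

**Lemma 3.1.** *For every $k\ge1$, the iterates of Algorithm 2.1 satisfy*

$$\theta\beta\big(\|B\Delta^k\|^2-4\|r^k\|^2\big)\le\|\Delta^{k-1}\|_S^2-\|\Delta^k\|_S^2. \tag{3.1}$$

*Proof.* Put $q=B\Delta^{k-1}$ and $v=q+\rho r^k$. By (2.1), $p^k-p^{k-1}=-\beta v$, so nonexpansiveness gives

$$\|\Delta^k\|\le\|\Delta^{k-1}-\beta B^{\mathsf T}v/\chi\|.$$

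Square this inequality and use $\beta\|B^{\mathsf T}v\|^2\le\sigma\|v\|^2$:

$$\begin{aligned}
\frac\chi\beta\big(\|\Delta^k\|^2-\|\Delta^{k-1}\|^2\big)&\le\frac1\tau\|v\|^2-2\langle q,v\rangle\\
&=\frac1\tau\|(1-\tau)q+\rho r^k\|^2-\tau\|q\|^2\\
&\le(1-\tau)\|q\|^2+\frac{\rho^2}\theta\|r^k\|^2-\tau\|q\|^2 .
\end{aligned}$$

The last step is convexity of $\|\cdot\|^2$ at the points $q$ and $\rho r^k/\theta$, whose weights $1-\tau$ and $\theta$ add up to $\tau$. Since $\rho\le2\theta$, the last line is at most $\theta(4\|r^k\|^2-\|q\|^2)$. By the definition of $S$, this is (3.1). □

For $w'=(x',y',\lambda')\in\Omega$ define the gap

$$\mathcal G(w',w)=\mathcal L(x',y',\lambda)-\mathcal L(x,y,\lambda'),$$

which is convex in $w'$. Define the averages

$$w_T=(x_T,y_T,\lambda_T)=\frac1{T+1}\sum_{k=\kappa}^{\kappa+T}\widetilde w^k,\qquad\widetilde w^k=(x^{k+1},y^{k+1},\widetilde\lambda^k).$$

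In [1] these $T+1$ terms are divided by $T$. We read this as a misprint: the proof there applies Jensen's inequality to the average, and with divisor $T$ the point need not lie in $\Omega$.

With $z=\lambda+(1-\rho)\beta By$, the energy is

$$V_k=U_k+\|y^k-y\|_K^2+\frac1{\rho\beta}\|z^k-z\|^2+\frac{1-\tau}\theta\|\Delta^{k-1}\|_S^2 .$$

Each term is nonnegative by (2.4).

**Theorem 3.2.** *Let $\kappa,T\ge1$. Suppose that Assumptions 2.2–2.3 hold, and that (A1)–(A2) hold for $\kappa\le k\le\kappa+T$. Then, for every $w\in\Omega$,*

$$2(T+1)\,\mathbb E\,\mathcal G(w_T,w)+\mathbb E\,V_{\kappa+T+1}\ \le\ C_T:=\mathbb E\,V_\kappa+c^2\sum_{k=\kappa}^{\kappa+T}\eta_km_k. \tag{3.2}$$

*Proof.* By (1.3) and (2.1),

$$\begin{aligned}
g(y^{k+1})-g(y)&\le\langle B^{\mathsf T}p^k-\chi\Delta^k,\ y^{k+1}-y\rangle\\
&=\langle B^{\mathsf T}\widetilde\lambda^k+(1-\rho)\beta B^{\mathsf T}R^k-K\Delta^k,\ y^{k+1}-y\rangle .
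\end{aligned}$$

Add (2.5), and add $\langle\widetilde\lambda^k-\lambda,R^k\rangle$ to both sides. This gives

$$\mathcal G(\widetilde w^k,w)\le\tfrac12(U_k-U_{k+1})+\varepsilon_k-\langle K\Delta^k,y^{k+1}-y\rangle+\big\langle R^k,\ \widetilde\lambda^k+(1-\rho)\beta By^{k+1}-z\big\rangle. \tag{3.3}$$

By (2.2),

$$\widetilde\lambda^k+(1-\rho)\beta By^{k+1}=z^k-\beta r^k+(1-\rho)\beta B\Delta^k=\frac{z^k+z^{k+1}}2+\frac{(2-\rho)\beta}2(B\Delta^k-r^k).$$

Since $R^k=(z^k-z^{k+1})/(\rho\beta)=B\Delta^k+r^k$, twice the last inner product in (3.3) equals

$$\frac1{\rho\beta}\big(\|z^k-z\|^2-\|z^{k+1}-z\|^2\big)+(2-\rho)\beta\big(\|B\Delta^k\|^2-\|r^k\|^2\big).$$

For the other inner product, (1.2) gives

$$-2\langle K\Delta^k,y^{k+1}-y\rangle=\|y^k-y\|_K^2-\|y^{k+1}-y\|_K^2-\|\Delta^k\|_K^2 .$$

By (2.4), (2.3) and Lemma 3.1, in this order, the terms that do not yet telescope satisfy

$$\begin{aligned}
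(2-\rho)\beta\big(\|B\Delta^k\|^2-\|r^k\|^2\big)-\|\Delta^k\|_K^2
&\le(1-\tau)\beta\|B\Delta^k\|^2-(2-\rho)\beta\|r^k\|^2\\
&\le(1-\tau)\beta\big(\|B\Delta^k\|^2-4\|r^k\|^2\big)\\
&\le\frac{1-\tau}\theta\big(\|\Delta^{k-1}\|_S^2-\|\Delta^k\|_S^2\big).
\end{aligned}$$

Therefore

$$2\,\mathcal G(\widetilde w^k,w)\le V_k-V_{k+1}+2\varepsilon_k .$$

Sum over $k$, apply Jensen's inequality to $\mathcal G(\cdot,w)$, and take expectations. □

**Remark 3.1.** Theorem 3.2 contains [1, Theorem 3.4], including its constants. With $\mathcal J(w)=(-A^{\mathsf T}\lambda,-B^{\mathsf T}\lambda,Ax+By-b)$, the quantity estimated there is

$$F(x_T,y_T)-F(x,y)+\langle w_T-w,\mathcal J(w)\rangle=\mathcal G(w_T,w).$$

Expanding $\|z^\kappa-z\|^2$ shows that

$$V_\kappa=\omega_\kappa\|\breve x^\kappa-x\|_{\mathcal H}^2+\|(x^\kappa,y^\kappa,\lambda^\kappa)-w\|_{H_\kappa}^2+\frac{1-\tau}\theta\|\Delta^{\kappa-1}\|_S^2,$$

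where $H_\kappa$ is the matrix in [1, (2.7)]. Moreover,

$$S=\tau(\sigma I-\beta B^{\mathsf T}B)+(1-\tau)\beta B^{\mathsf T}B,$$

so $\|\Delta^{\kappa-1}\|_S^2$ is the last bracket in [1, (3.17)]. Its coefficient there is $(2-\rho)/\rho$, whereas (2.3) gives $(1-\tau)/\theta\le(2-\rho)/(2\rho)$. Dropping $\mathbb E\,V_{\kappa+T+1}\ge0$ from (3.2) thus yields that estimate.

For the rate we keep the term $\mathbb E\,V_{\kappa+T+1}$. The parameter rule of [1] is

$$\eta_k=\min\Big\{\frac{c_1}{m_k(m_k+1)},\,c_2\Big\},\qquad m_k=\max\{\lceil c_3k^\varrho\rceil,\,m\}, \tag{3.4}$$

with $c_1,c_2,c_3>0$, $\varrho\ge1$ and an integer $m\ge1$. Under this rule $\omega_k$ is nonincreasing and $\eta_k\to0$, so (A1) holds once $\kappa$ is large enough.

**Theorem 3.3.** *Suppose that Assumptions 2.1–2.3 hold, and that (A1)–(A2) hold for all $k\ge\kappa$. Let $w^*$ be any saddle point, and let $C_T$ be given by (3.2) with $w=w^*$. Then*

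$$\mathbb E\|Ax_T+By_T-b\|^2\le\frac{4C_T}{\rho\beta(T+1)^2}, \tag{3.5}$$

$$\mathbb E\big|F(x_T,y_T)-F(x^*,y^*)\big|\le\frac1{T+1}\Big(\frac{C_T}2+2\|\lambda^*\|\sqrt{\frac{C_T}{\rho\beta}}\Big). \tag{3.6}$$

*In particular, under (3.4), both $\mathbb E|F(x_T,y_T)-F(x^*,y^*)|$ and $\mathbb E\|Ax_T+By_T-b\|$ are $\mathcal O(1/T)$ if $\varrho>1$, and $\mathcal O(T^{-1}\log T)$ if $\varrho=1$.*

*Proof.* Put $\bar R=Ax_T+By_T-b$. Since $w^*$ is a saddle point,

$$\mathcal G(w_T,w^*)=F(x_T,y_T)-F(x^*,y^*)-\langle\lambda^*,\bar R\rangle\ge0. \tag{3.7}$$

Both terms on the left of (3.2) are therefore nonnegative, and each is at most $C_T$.

Summing (2.2) gives $\rho\beta(T+1)\bar R=z^\kappa-z^{\kappa+T+1}$. By the definition of $V_k$,

$$\mathbb E\|z^\kappa-z^{\kappa+T+1}\|^2\le2\rho\beta\,\mathbb E\,(V_\kappa+V_{\kappa+T+1})\le4\rho\beta\,C_T,$$

which proves (3.5).

By (3.7), $|F(x_T,y_T)-F(x^*,y^*)|\le\mathcal G(w_T,w^*)+\|\lambda^*\|\,\|\bar R\|$. Taking expectations and using $\mathbb E\|\bar R\|\le(\mathbb E\|\bar R\|^2)^{1/2}$ proves (3.6).

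Finally, (3.4) gives $\eta_km_k\le(c_1/c_3)k^{-\varrho}$. Hence $C_T=\mathcal O(1)$ if $\varrho>1$, and $C_T=\mathcal O(\log T)$ if $\varrho=1$. □

This proves [1, Theorem 3.5] in a slightly stronger form. The absolute value of the objective error is inside the expectation, and the constraint violation is bounded in mean square. For $\varrho=1$, (3.5) improves the expected constraint violation to $\mathcal O(T^{-1}\sqrt{\log T})$.

## 4. Concluding Remarks

The proof separates the two difficulties of AS-PRSM. Sampling errors are estimated only in Lemma 2.1. The indefinite proximal term is handled by Lemma 3.1, which uses no property of $f$.

The argument also explains the threshold for $\tau$. When $B=I$ and $\sigma=\beta$, nonexpansiveness gives

$$\tau\|\Delta^k\|\le(1-\tau)\|\Delta^{k-1}\|+\rho\|r^k\|.$$

This recursion amplifies the residuals by a factor of at most $\rho/(2\tau-1)$. The condition $\tau\ge(2+\rho)/4$ says that this factor is at most $2$. By (2.3), it also says that the decrease $(2-\rho)\beta\|r^k\|^2$ in the energy covers an amplification of that size. No strict inequality is needed, so the endpoint $\tau=(2+\rho)/4$ requires no separate treatment.
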